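# Coded Storage at the Zero-Waiting Threshold: A Fourth-Root Law and Placements That Beat Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Files are stored on $n$ exponential servers with an $(L,k)$ Maximum Distance Separable code of rate $R=k/L$. Poisson requests bring load $\lambda$ per server, and each is dispatched on arrival to $k$ of the $L$ servers holding the file. We minimize the steady-state mean number of waiting jobs per server over all non-anticipative routing policies and all placements that store equally many pieces on every server. At the threshold $\lambda+R=1$, with $R$ bounded away from $0$ and $1$, the minimum has order $L^{-1/2}+(L/n)^{1/2}$. The best possible order is therefore $n^{-1/4}$, and it requires $L\asymp\sqrt n$. In the window where $L^2/n\to\mu\in(0,\infty)$ and $\sqrt L(1-R-\lambda)\to b$, we prove a lower bound given by a two-dimensional diffusion. When $\mu$ is an integer the bound is exact: it is attained by Batch Sampling on a placement built from lines over a finite field. The usual uniformly random placement is then strictly worse under every policy, by a factor that tends to infinity with $b$.

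**AMS subject classifications:** 60K25, 60F17, 90B22, 68M20, 05B25.

**Keywords:** Cloud storage, MDS coding, Batch Sampling, Halfin–Whitt regime, asymptotic optimality, finite geometry.

## 1 Introduction

An $(L,k)$ Maximum Distance Separable (MDS) code turns a file into $L$ pieces, any $k$ of which determine it. If the pieces sit on different servers, a request can avoid the $L-k$ most congested ones. This routing rule is called Batch Sampling. Li, Ramamoorthy and Srikant [14] computed its mean field equilibrium. Budhiraja and Friedlander [4] proved limit theorems over finite time horizons, and Friedlander [7] treated stability of the equilibrium and the interchange of limits. These works fix the code, the policy and the placement, which puts equally many files on every set of $L$ servers.

Here we ask how little waiting is possible when the code length, the placement and the policy can all be chosen. A fraction $1-\lambda$ of the servers is idle on average, and a request needs a fraction $R=k/L$ of the servers that hold its file. Waiting therefore cannot vanish if $\lambda+R>1$, whereas long codes remove it on the fluid scale if $\lambda+R<1$ [17, 20]. The threshold $\lambda+R=1$ describes the least redundancy compatible with vanishing waiting. We study the system at and near this threshold.

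Two fluctuations compete there. The busy fraction among the $L$ servers of one file fluctuates on the scale $L^{-1/2}$. The busy fraction of the whole system fluctuates on the scale $(L/n)^{1/2}$, because jobs arrive in batches. We show that no balanced placement and no policy can remove either effect (Theorem 2.1). The resulting optimal scale is $n^{-1/4}$, in contrast with the scale $n^{-1/2}$ of classical many-server queues.

We then take $L$ of order $\sqrt n$ and look for the constant. Under the placement of [4, 7], the number of busy servers that a request sees has variance about $LR(1-R)$, given the state of the system. For an arbitrary balanced placement, a Gaussian component of variance $LR(1-R)(1-R/2)$ survives every routing policy. This gives our main lower bound (Theorem 2.4). The remaining variance comes from unequal overlaps between files. When $L^2/n$ tends to a positive integer, a geometric placement equalizes the overlaps, and Batch Sampling on it attains the bound (Theorem 2.5). For other limits of $L^2/n$ we obtain upper and lower bounds but do not determine the constant.

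Section 2 contains the model and the statements. Sections 3–6 prove Theorem 2.1, Proposition 2.3, Theorem 2.4 and Theorem 2.5, in that order.

### 1.1 Related Work

The case $k=1$ is the supermarket model [16, 18]. Ying, Srikant and Kang [20] analyzed Batch Sampling with large batches. Mukherjee, Borst, van Leeuwaarden and Whiting [17, Theorem 2.3] obtained a fluid limit without waiting when $k\to\infty$ and $R\le1-\lambda-\varepsilon$. Weng and Wang [19] studied job-level delay under batch-filling, which may send several jobs of a batch to one server. These works sample servers uniformly and do not treat the window around $\lambda+R=1$. The effect of large batches on staffing a pooled queue is studied in [5].

Our scaling is an analogue of that of Halfin and Whitt [9]. The limiting diffusion resembles the one for Join-the-Shortest-Queue [3, 6], with a smooth drift in place of reflection.

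The idea of reducing queueing by controlling overlaps with block designs appears in work of Behrouzi-Far and Soljanin [2] on nonadaptive redundancy scheduling. Designs are also used for storage in [1, 12]. Those models differ from ours. We know of no earlier lower bound for the present model that holds over placements and adaptive policies and is attained with its constant.

### 1.2 Notation

For $y\in\mathbb R^n$ and $A\subset\{1,\dots,n\}$, put $y[A]=\sum_{i\in A}y_i$ and $\bar y=n^{-1}\sum_iy_i$. The symbol $\mathcal N$ denotes a standard normal variable independent of everything else. We write
$$P_sw(x)=\mathbb Ew(x+\sqrt s\,\mathcal N),\qquad \psi_v(x)=\mathbb E(x+\sqrt v\,\mathcal N)_+ .$$
Positive constants $c,C$ may change from line to line.

## 2 Model and Results

Let $1\le k<L\le n$ and $0<\lambda<1$, and set
$$R=\frac kL,\quad \delta=1-R-\lambda,\quad p=\frac Ln,\quad \mu=\frac{L^2}n,\quad \nu=\frac{n\lambda}k,\quad a=\nu p=\frac\lambda R .$$

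The *stripe* of a file is the set of $L$ servers holding its pieces. A *placement* is a finite family of stripes, with repetitions allowed. We write $\langle\cdot\rangle_e$ for the average over a uniformly chosen stripe $e$, and $\langle\cdot\rangle_{e\ni i}$ for the average over stripes containing server $i$. When there are several indices they are chosen independently. A condition after a semicolon means multiplication by its indicator.

A placement is *balanced* if every server lies in a fraction $p$ of the stripes. In that case $\langle|e\cap f|\rangle_f=\mu$ for every $e$. The *complete* placement, used in [4, 7], consists of all $L$-subsets.

Requests arrive as a Poisson process of rate $\nu$ and choose independent uniform stripes. On arrival, a request places one job at each of $k$ distinct servers of its stripe, and the jobs stay there. Each server has an independent rate one Poisson clock and completes a job at each tick if it has one. This is the model of [7] with time slowed by the factor $k$, which does not change the stationary law.

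Let $Q_i(t)$ be the number of jobs at server $i$. A *policy* is any way of choosing the $k$ servers such that:

- $Q$ and the inputs are jointly stationary on $\mathbb R$;
- they are adapted to a filtration $(\mathcal F_t)$ for which the inputs after time $t$ are independent of $\mathcal F_t$.

A policy may thus use all queue lengths, the whole past and extra randomness. *Batch Sampling* chooses the $k$ shortest queues of the stripe, breaking ties by server index. A linear code that is not MDS only restricts the available choices, so our lower bounds apply to it too.

Let $U_m$ be the fraction of servers with at least $m$ jobs, and put
$$u_m=\mathbb EU_m,\qquad V_m=\sum_{j\ge m}U_j,\qquad W=\mathbb EV_2 .$$
Thus $W$ is the mean number of waiting jobs per server. By Little's law, $W/\lambda$ is the mean wait of one job, in units of its mean service time. Let $W^*=W^*(n,L,k,\lambda)$ be the infimum of $W$ over all balanced placements and all policies.

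**Theorem 2.1.** *Let $r_0>0$ and $R,\lambda\in[r_0,1-r_0]$. There are constants $c,C$, depending only on $r_0$, such that*
$$c\Big(\frac1{\sqrt L}+\sqrt{\frac Ln}\Big)-|\delta|\ \le\ W^*\ \le\ C\Big(\frac1{\sqrt L}+\sqrt{\frac Ln}+|\delta|\Big).$$

From now on $L,k,\lambda$ may depend on $n$. Theorem 2.1 singles out the following regime.

**Condition 2.2.** As $n\to\infty$, we have $R\to R_\infty\in(0,1)$, $\mu\to\mu_\infty\in(0,\infty)$ and $\sqrt L\,\delta\to b\in\mathbb R$.

Put $a_\infty=(1-R_\infty)/R_\infty$ and $\sigma^2=\mu_\infty R_\infty(1-R_\infty)$. For $v>0$ let $g=a_\infty\psi_v$. With $\beta$ a standard Brownian motion, consider
$$dX=(Y-X-b-g(X))\,dt+\sigma\,d\beta,\qquad dY=(g(X)-Y)\,dt. \tag{2.1}$$

**Proposition 2.3.** *Equation (2.1) has a unique stationary law. Under it, $\omega(v):=\mathbb EY=\mathbb Eg(X)$ is strictly increasing in $v$, and*
$$\frac1{1+a_\infty}\ \le\ \frac{\omega(v)}{a_\infty\,\psi_{v+\sigma^2/2}(-b)}\ \le\ 1+4a_\infty . \tag{2.2}$$

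The two values of $v$ that concern us are
$$v_c=R_\infty(1-R_\infty),\qquad v_*=R_\infty(1-R_\infty)\Big(1-\frac{R_\infty}2\Big).$$

**Theorem 2.4.** *Under Condition 2.2, every sequence of balanced placements and policies satisfies*
$$\liminf_{n\to\infty}\sqrt L\,W\ge\omega(v_*).$$
*For the complete placement, the same holds with $v_c$ in place of $v_*$.*

Suppose now that $\mu_\infty=D$ is a positive integer. We define the *geometric placement* for large $n$. Let $q$ be the largest prime not exceeding $\min(L/D,n/L)$. Then $Dq^2\le n$, and $q\sim\sqrt{n/D}$ by the prime number theorem. Identify $Dq^2$ of the servers, called the *core*, with $\{0,\dots,D-1\}\times\mathbb F_q^2$. For $s,t\in\mathbb F_q$ define the *line*
$$\ell(s,t)=\{(j,\ x,\ t+sx+js^2):\ 0\le j<D,\ x\in\mathbb F_q\}.$$
If $n=Dq^2$ and $L=Dq$, the stripes are just these $q^2$ lines. In general, a random stripe is formed as follows.

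1. Choose a uniform line.
2. Independently choose $N_0\in\{\lfloor pDq^2\rfloor,\lceil pDq^2\rceil\}$ with mean $pDq^2$.
3. Take $N_0$ uniformly chosen servers of the line and $L-N_0$ uniformly chosen servers outside the core.

Every server is included with probability $p$. All probabilities are rational, so this law is realized by a balanced placement.

**Theorem 2.5.** *Assume Condition 2.2 and use Batch Sampling. Suppose that either*

i) *the placement is complete and $v=v_c$, or*

ii) *$\mu_\infty$ is an integer, the placement is geometric and $v=v_*$.*

*Let $(X,Y)$ have the stationary law of (2.1). Then, in steady state,*
$$\sqrt L\,\big(U_1-(1-R),\,V_2\big)\Rightarrow(X,Y),\qquad \sqrt L\,W\to\omega(v).$$
*The probability that some job of a request has to wait converges to $\mathbb P(X+\sqrt v\,\mathcal N>0)$.*

**Corollary 2.6.**

i) *Under Condition 2.2 with $\mu_\infty$ an integer, $\sqrt L\,W^*\to\omega(v_*)$. The best limit attainable with the complete placement is $\omega(v_c)>\omega(v_*)$. The ratio $\omega(v_c)/\omega(v_*)$ tends to infinity as $b\to\infty$.*

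ii) *If $R\to R_\infty\in(0,1)$ and $\delta=O(n^{-1/4})$, then $\liminf n^{1/4}W^*>0$. Moreover, $n^{1/4}W^*$ is bounded if and only if $L\asymp\sqrt n$.*

*Proof.* Part (i) follows from the last three results and $\log\psi_s(-b)\sim-b^2/(2s)$. For (ii), Theorem 2.1 shows that $n^{1/4}W^*$ is bounded if $L\asymp\sqrt n$, and that it diverges along any subsequence on which $\mu$ tends to $0$ or $\infty$. Any subsequence on which $\mu$ has a positive finite limit has a further subsequence satisfying Condition 2.2, and Theorem 2.4 applies there. ∎

## 3 Proof of Theorem 2.1

Let $B_i=1\{Q_i\ge1\}$. In steady state each level is crossed upwards and downwards at the same rate. Hence $u_{m+1}$ is the mean rate per server at which jobs join queues of length at least $m$. In particular $u_1=\lambda$. A request for $e$ sends at least $(B[e]-(L-k))_+$ jobs to busy servers, and $\nu/n=a/L$. Therefore
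$$W\ge u_2\ge\frac aL\,\mathbb E\big\langle(B[e]-(L-k))_+\big\rangle_e. \tag{3.1}$$

Near the threshold, a good policy must use almost every idle server it is offered. This allows a comparison with a process that does not depend on the policy. An *event at $i$* is a tick of clock $i$ or a request whose stripe contains $i$. Put $Z_i=1$ if the latest event at $i$ was a request, and $Z_i=0$ otherwise.

**Lemma 3.1.** *For every balanced placement and policy,*
$$\frac1L\big\langle\mathbb E|B[e]-(L-k)|\big\rangle_e+\frac1n\sum_i\mathbb P(B_i\ne Z_i)\le C(W+|\delta|).$$

*Proof.* Since $\mathbb E\langle B[e]\rangle_e=L-k-L\delta$, inequality (3.1) bounds the first term by $2u_2/a+\delta$.

Just after an event at $i$, we have $B_i\ne Z_i$ in exactly two cases. In the first, the event was a tick that found $Q_i\ge2$. This has mean rate $u_2$ per server. In the second, it was a request that found $i$ idle and did not use it. This has mean rate $a(1-\lambda)-(\lambda-u_2)=a\delta+u_2$. Events at $i$ occur at rate $1+a$, so by stationarity the second term equals $(2u_2+a\delta)/(1+a)$. ∎

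We measure the overlaps of a stripe $e$ by
$$\chi_e=\mu^{-1}\big\langle|e\cap f|\,\min(|e\cap f|,\sqrt L)\big\rangle_f\ \ge1 .$$

**Lemma 3.2.** *For every stripe of a balanced placement,* $\ \mathbb E|Z[e]-\mathbb EZ[e]|\ge c\,(L\sqrt p+\sqrt{L\chi_e})$.

*Proof.* Work at time $0$. Let $\alpha$ map stripes to $[0,\alpha_0]$, where $\alpha_0=\min(1,1/a)$. Let $T$ be the sum of $\alpha(f)$ over the stripes $f$ requested during $[-1,0]$. Then $|\mathbb Ee^{\mathrm iT}|\ge\exp(-\nu\langle\alpha^2\rangle/2)$.

Let $\tau$ be the exponential time since the last tick at $j$. Then $Z_j=0$ exactly when no request in $(-\tau,0]$ contains $j$. Thus
$$\frac{\mathbb E[(1-Z_j)e^{\mathrm iT}]}{\mathbb Ee^{\mathrm iT}}=\mathbb E\exp\Big(-a\tau-a(\tau\wedge1)\langle e^{\mathrm i\alpha(f)}-1\rangle_{f\ni j}\Big).$$
Since $a\langle\sin\alpha\rangle_{f\ni j}\in[0,1]$, the imaginary part is at most $-c\langle\alpha\rangle_{f\ni j}$. Centering $1-Z_j$ changes only the real part. Summing over $j\in e$ gives
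$$\mathbb E|Z[e]-\mathbb EZ[e]|\ge c\,\exp(-\nu\langle\alpha^2\rangle/2)\;p^{-1}\big\langle\alpha(f)\,|e\cap f|\big\rangle_f .$$
Take first $\alpha=\alpha_0\sqrt p$, and then $\alpha(f)=\alpha_0\chi_e^{-1/2}\min(|e\cap f|/\sqrt L,1)$. In both cases $\nu\langle\alpha^2\rangle\le a\alpha_0^2\le1$. The two choices give the two terms. ∎

The two lemmas together yield
$$\sqrt p+L^{-1/2}\langle\sqrt{\chi_e}\rangle_e\le C(W+|\delta|), \tag{3.2}$$
which proves the lower bound of Theorem 2.1.

For the upper bound we consider balanced placements such that
$$\big\langle(y[e]-L\bar y)^2\big\rangle_e\le C_0\Big(1+p\sum_iy_i^2\Big)\qquad\text{for all }y\in[-1,1]^n. \tag{3.3}$$
The complete placement satisfies this with $C_0=1$, by the variance formula for sampling without replacement.

**Lemma 3.3.** *Under (3.3), Batch Sampling has a unique stationary law. With $C$ depending only on $r_0$ and $C_0$,*
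$$u_{m+1}\le\lambda u_m,\qquad \operatorname{Var}U_1\le p,\qquad u_2\le C(L^{-1/2}+\sqrt p+|\delta|),\qquad u_3\le C(u_2^2+p+L^{-1}).$$

*Proof.* Let $\mathcal L$ be the generator and take $\theta\in(1,1/\lambda)$. Batch Sampling increases $\sum_i\theta^{Q_i}$ no more than a uniform choice of $k$ servers from the stripe. Hence
$$\mathcal L\sum_i\theta^{Q_i}\le(\theta-1)(\lambda-\theta^{-1})\sum_i\theta^{Q_i}+n .$$
The empty state is reachable from every state. So there is a unique stationary law, and it has exponential moments.

Put
$$A_m=\frac aL\big\langle(\#\{i\in e:Q_i\ge m\}-(L-k))_+\big\rangle_e .$$
Then $\mathcal LV_m=A_{m-1}-U_m$ and $u_{m+1}=\mathbb EA_m$. As $(j-(L-k))_+\le Rj$ for $0\le j\le L$, we get $u_{m+1}\le\lambda u_m$.

Ticks and requests preserve the coordinatewise order on states. Indeed, if $Q\le Q'$ and $Q_i=Q_i'$, and a request selects $i$ in state $Q$, then it also selects $i$ in state $Q'$. Started empty, $Q(t)$ is therefore increasing in the set of requests and decreasing in the set of ticks. Two square integrable functions of a Poisson process with this monotonicity are nonnegatively correlated. This is the Harris–FKG inequality [10], [13, Theorem 20.4]; see [11] for the corresponding principle for Markov processes. Letting $t\to\infty$, nondecreasing functions of $Q$ of polynomial growth are nonnegatively correlated in steady state.

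The process $V_m$ jumps up by at most $k/n$ at rate at most $\nu$, and down by $1/n$ at rate at most $n$. Since $(k+1)/n\le p$, the identity $\mathbb E\mathcal L(V_m^2)=0$ gives
$$\operatorname{Cov}(V_m,U_m)\le\operatorname{Cov}(V_m,A_{m-1})+p .$$
Now $A_0$ is constant, while $V_m-U_m$, $V_1-V_2$ and $aU_1-A_1$ are nondecreasing functions of $Q$. Therefore
$$\operatorname{Var}U_1\le\operatorname{Cov}(V_1,U_1)\le p,\qquad \operatorname{Var}U_2\le a\operatorname{Cov}(V_1,U_1)+p\le(1+a)p .$$

By (3.3), $A_1\le a|U_1-(1-R)|+CL^{-1/2}$, which gives the bound on $u_2$. Finally, $(j-(L-k))_+\le j^2/(L-k)$ and (3.3) give $A_2\le C(U_2^2+L^{-1})$, which gives the bound on $u_3$. ∎

Since $W\le u_2/(1-\lambda)$ under Batch Sampling, Theorem 2.1 follows. ∎

## 4 Proof of Proposition 2.3

In this section we write $a$ for $a_\infty$. The function $g$ is nondecreasing and $a$-Lipschitz. We use two deterministic properties of (2.1). Both remain valid when common additive inputs are put into the two equations.

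*Contraction.* The difference $(d_1,d_2)$ of two solutions with the same inputs satisfies
$$\dot d_1=-(1+\theta)d_1+d_2,\qquad \dot d_2=\theta d_1-d_2,$$
for some measurable $\theta(t)\in[0,a]$. Hence, almost everywhere,
$$\frac d{dt}\Big(|d_1|+\big(1+\tfrac1{2a}\big)|d_2|\Big)\le-\frac{|d_1|}2-\frac{|d_2|}{2a}. \tag{4.1}$$

*Comparison.* Use the coordinates $(X+Y,Y)$, and add a nondecreasing input $K$ to the equation for $Y$ only. The resulting change $(d_0,d_2)$ satisfies
$$\dot d_0=d_2-d_0,\qquad \mathrm d d_2=(\theta d_0-(1+\theta)d_2)\,dt+dK .$$
The off-diagonal coefficients are nonnegative. So $d_0,d_2\ge0$ if both start at zero.

By (4.1), the solutions started from the origin at time $-T$ converge in $L^1$ as $T\to\infty$. The limit is stationary and attracts every solution, so the stationary law is unique. It has $Y\ge0$ and $\mathbb EY=\mathbb Eg(X)$.

If $v<v'$, then $\psi_v<\psi_{v'}$ everywhere. Comparison gives $Y\le Y'$ for the two stationary solutions. Equal means would force $Y=Y'$ at all times. The linear equation for $X+Y$ would then force $X=X'$, and hence $\psi_v(X)=\psi_{v'}(X)$. This is impossible, so $\omega$ is strictly increasing.

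Let $X^\circ$ be the stationary solution of $dX^\circ=-(X^\circ+b)\,dt+\sigma\,d\beta$. Then $\mathbb Eg(X^\circ)=a\psi_{v+\sigma^2/2}(-b)$. Since $Y\ge0$, we have $X+Y\ge X^\circ$, and so $\omega\ge\mathbb Eg(X^\circ)-a\omega$. The pair $(X-X^\circ,Y)$ satisfies (4.1) with the extra term $(2+\frac1{2a})g(X^\circ)$ on the right. Taking stationary expectations gives $\omega\le(1+4a)\mathbb Eg(X^\circ)$. This proves (2.2). ∎

The same two properties give the following lemma, which is used in both remaining sections.

**Lemma 4.1.** *Let $(x_n,y_n)$ be stationary càdlàg processes, bounded in $L^1$ uniformly in $n$, with $y_n\ge0$. Suppose that*
$$x_n(t)+y_n(t)=x_n(0)+y_n(0)-\int_0^t(x_n+b)\,ds+\xi_n(t),$$
$$y_n(t)=y_n(0)+\int_0^t(g(x_n)-y_n)\,ds+\epsilon_n(t)+K_n(t).$$
*Here $\xi_n\Rightarrow\sigma\beta$, $\epsilon_n\to0$ locally uniformly in probability, and $K_n$ is nondecreasing with $K_n(0)=0$. Then $\liminf\mathbb Ey_n(0)\ge\omega(v)$. If $K_n\equiv0$, then $(x_n(0),y_n(0))$ converges in distribution to the stationary law of (2.1).*

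*Proof.* Removing $K_n$ can only decrease $y_n(T)$. Moving the starting point to the origin then changes the state at time $T$ by at most $Ce^{-cT}$ in $L^1$, by (4.1). By Gronwall's inequality, the resulting state is a continuous function of $(\xi_n,\epsilon_n)$ in the uniform norm. It therefore converges in distribution to the time $T$ value of (2.1) started at the origin. Apply Fatou's lemma to the positive part of its second coordinate, use stationarity, and let $T\to\infty$. If $K_n\equiv0$, the first step is not needed, and the same approximation gives convergence in distribution. ∎

## 5 Proof of Theorem 2.4

Passing to a subsequence, we may assume that $\sqrt L\,W\le C$. By Lemma 3.1, the policy makes $B$ differ from $Z$ on a set of servers of mean density $O(L^{-1/2})$. A set of that density could cancel the fluctuation of any one stripe. We must show that it cannot do so for many stripes at once, however it is chosen.

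Let $\mathcal A$ be the $\sigma$-field generated by all request times. Let $e_1,e_2,\dots$ be the stripes requested before time $0$, at times $-t_1>-t_2>\cdots$. Let $\tau_i$ be the time since the last tick at $i$, and let $J_i=\min\{r:i\in e_r\}$. Then $Z_i=1\{t_{J_i}<\tau_i\}$. Define
$$\tilde Z_i=1\{J_i/\nu<\tau_i\},\qquad z=\mathbb E\tilde Z_i,\qquad \zeta_e=\frac{\tilde Z[e]-Lz}{\sqrt L},\qquad \Delta=B-\tilde Z .$$
The variables $(e_r)$ and $(\tau_i)$ are independent of $\mathcal A$. Also
$$\mathbb P(Z_i\ne\tilde Z_i)\le\mathbb E|t_{J_i}-J_i/\nu|\le\sqrt{\mathbb EJ_i}\,/\nu=\sqrt p/a .$$
Lemma 3.1, the identity $u_1=\lambda$ and (3.2) now give
$$\frac1n\sum_i\mathbb E|\Delta_i|+|z-(1-R)|\le\frac C{\sqrt L},\qquad\langle\mathbb E|\zeta_e|\rangle_e\le C,\qquad\langle\sqrt{\chi_e}\rangle_e\le C. \tag{5.1}$$

Set $h=L^{1/100}$. We write $F\prec y$, or $F=O_\prec(y)$, if $\|F\|_{L^K}\le C_Ky$ for every $K\ge1$. Here $C_K$ does not depend on $n$ or on any server, stripe or step index. A *test function* is a smooth nondecreasing $\varphi:\mathbb R\to[0,1]$ whose derivative has compact support.

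The key step is to construct weights on the stripes that detect their fluctuations, yet look almost constant from every server.

**Proposition 5.1.** *Let $\varphi$ be a test function. There are constants $\varphi_n\to\mathbb E\varphi(\sqrt{v_*}\mathcal N)$ and random variables $\Phi_e\in[0,1]$, depending only on $(e_r)$ and $(\tau_i)$, such that*

i) $\langle\Phi_e\rangle_{e\ni i}-\varphi_n\prec h^{-1/2}$ *for every server $i$;*

ii) $\liminf\,\langle\mathbb E\,\Phi_e\zeta_e\rangle_e\ge v_*\,\mathbb E\varphi'(\sqrt{v_*}\mathcal N)$.

The proof uses two standard inequalities.

- *Bounded differences* [15]. If changing the $j$-th of a family of independent variables changes $F$ by at most $b_j$, then $F-\mathbb EF\prec(\sum_jb_j^2)^{1/2}$.
- *Burkholder–Rosenthal* [8, Theorem 2.11]. A martingale started at zero is $O_\prec(y)$ if its jumps are bounded by $y$ and its predictable quadratic variation is $O_\prec(y^2)$.

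*Proof.* **Step 1: discarding a few stripes.** The definition of $\chi_e$ gives
$$\big\langle|e\cap f|;\,|e\cap f|\ge y\big\rangle_f\le\mu\chi_e/y,\qquad 0<y\le\sqrt L. \tag{5.2}$$
Choose a uniform server $j$ and two independent stripes $e,f\ni j$. Then $e$ is uniform, and given $e$, the stripe $f$ has density $|e\cap f|/\mu$ with respect to the uniform law. By (5.1) and (5.2),
$$\mathbb P(|e\cap f|\ge y)\le\langle\min(1,\chi_e/y)\rangle_e\le Cy^{-1/2},\qquad 0<y\le\sqrt L .$$

Let $\kappa_{jl}=\langle1\{l\in e\}\rangle_{e\ni j}$, which is symmetric by balance. Put $T_j=\{l:\kappa_{jl}>h^{-3}\}$, and call $j$ *crowded* if $|T_j|>h^{26}$. Given a crowded $j$, the ratio $|e\cap f\cap T_j|/|T_j|$ lies in $[0,1]$ and has mean at least $h^{-6}$. So $|e\cap f|\ge h^{20}/2$ with conditional probability at least $h^{-6}/2$. The fraction of crowded servers is therefore at most $Ch^{-4}$.

Call $e$ *good* if $\chi_e\le h$ and $e$ contains at most $Lh^{-3}$ crowded servers. By Markov's inequality, all but a fraction $Ch^{-1/2}$ of the stripes are good.

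Put $\kappa^\circ_{ij}=\langle1\{j\in e,\ e\text{ good}\}\rangle_{e\ni i}$. By (5.2) with $y=\sqrt L$, for every $i$,
$$\sum_j(\kappa^\circ_{ij})^2=\langle|e\cap f|;\ e,f\text{ good}\rangle_{e,f\ni i}\le\sqrt L+\frac{\mu h}{p\sqrt L}\le2h\sqrt L. \tag{5.3}$$

For good $e,f$ and servers $j\in e$, $l\in f$, define
$$\pi^{ef}_{jl}=\big\langle1\{j,l\in e',\ |e\cap e'|\le h^2,\ |f\cap e'|\le h^2\}\big\rangle_{e'},\qquad \Lambda(e,f)=\sum_{j\in e,\,l\in f}\pi^{ef}_{jl}\kappa_{jl}.$$
The entries of $\pi^{ef}$ are at most $p$, and its row and column sums are at most $ph^2$. Pairs with $\kappa_{jl}\le h^{-3}$ thus contribute at most $\mu/h$ to $\Lambda$. Pairs with a crowded member contribute at most $2\mu/h$.

The remaining pairs $(j,l)$ form a symmetric $0$–$1$ matrix with row sums at most $h^{26}$, and hence with norm at most $h^{26}$. Averaged over good $e,f\ni i$, they contribute at most $ph^{26}\sum_j(\kappa^\circ_{ij})^2\le Ch^{27}L^{-1/2}$. Therefore, for every $i$,
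$$\langle\Lambda(e,f);\ e,f\text{ good}\rangle_{e,f\ni i}\le C/h. \tag{5.4}$$

**Step 2: the noise coming from the requests.** In Steps 2 and 3, the stripes $e,f$ are good, and all estimates are uniform over them.

Let $\mathcal M=\sigma(e_1,e_2,\dots)$ and $\rho=\exp(-1/\nu)$. Put $M_i=\mathbb E[\tilde Z_i\mid\mathcal M]=\rho^{J_i}$, and
$$S_{r,i}=1\{J_i\ge r\},\qquad s_r=\mathbb ES_{r,i}=(1-p)^{r-1},\qquad c_r=(1-z)\rho^r .$$
Revealing $e_1,e_2,\dots$ in turn gives the martingale representation
$$M[e]-Lz=\sum_{r\ge1}c_r\big(S_r[e\cap e_r]-pS_r[e]\big). \tag{5.5}$$
Since $\nu\asymp1/p\asymp L$, we have $\sum_rc_r(1+rp)\le CL$. We use this bound repeatedly. As $\langle|e\cap e'|^2\rangle_{e'}\le\mu\chi_e\sqrt L$, (5.5) gives
$$\operatorname{Var}M[e]+\operatorname{Var}\sum_{i\in e}M_i^2\le ChL^{3/2}. \tag{5.6}$$
The second variance is handled by replacing $\rho$ with $\rho^2$.

We now remove large overlaps. For $j\in e$, let $S^e_{r,j}$ indicate that there is no $m<r$ with $j\in e_m$ and $|e\cap e_m|\le h^4$. Then $S^e_r\ge S_r$ on $e$, and by (5.2),
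$$\mathbb E(S^e_r-S_r)[e]\le r\mu h^{-3}. \tag{5.7}$$
Define
$$H_{e,r}(e')=(S^e_r-\mathbb ES^e_r)[e\cap e']\;1\{|e\cap e'|\le h^2\}.$$
The centering discards the noise caused by the size of the overlap $e\cap e'$. Let $\Gamma_r(e,f)$ be the covariance of $H_{e,r}(e')$ and $H_{f,r}(e')$ over a uniform $e'$, with $e_1,\dots,e_{r-1}$ held fixed. Let
$$\gamma_r(e,f)=\mathbb E\langle H_{e,r}H_{f,r}\rangle_{e'}=\sum_{j\in e,\,l\in f}\pi^{ef}_{jl}\operatorname{Cov}(S^e_{r,j},S^f_{r,l}).$$

Changing one of $e_1,\dots,e_{r-1}$ changes at most $2h^4$ coordinates of $S^e_r$. It therefore changes $\langle H_{e,r}H_{f,r}\rangle$ by at most $4ph^6$. The same holds for the mean zero variable $\langle H_{e,r}\vartheta\rangle$, for any deterministic function $\vartheta$ with $|\vartheta|\le h^2$. Also $|\langle H_{e,r}\rangle|\le\mu$. With $\varepsilon=h^6L^{-1/2}$, the bounded differences inequality gives
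$$\langle H_{e,r}\vartheta\rangle,\quad\langle H_{e,r}H_{f,r}\rangle-\gamma_r(e,f),\quad\Gamma_r(e,f)-\gamma_r(e,f)\quad\prec\quad(1+rp)\,\varepsilon. \tag{5.8}$$

Let $p_1,p_2,p_{12}$ be the probabilities that a single request sets $S^e_{r,j}$, $S^f_{r,l}$, or both, to zero. Then $p_1,p_2\le p$ and $p_{12}\le p\kappa_{jl}$. Hence
$$\operatorname{Cov}(S^e_{r,j},S^f_{r,l})=(1-p_1-p_2+p_{12})^{r-1}-(1-p_1-p_2+p_1p_2)^{r-1}\in[-rp^2,\ rp\kappa_{jl}]. \tag{5.9}$$
It follows that
$$|\gamma_r(e,f)|\le rp\,(\Lambda(e,f)+p\mu h^2). \tag{5.10}$$

When $e=f$, the terms with $j=l$ sum to $\mu s_r(1-s_r)+O((1+rp)/h)$. This follows from (5.7) and from $\sum_{j\in e}(p-\pi^{ee}_{jj})\le\mu/h$, which is a case of (5.2). Using (5.9) for the other terms, we get
$$\mu s_r(1-s_r)-C(1+rp)/h\ \le\ \gamma_r(e,e)\ \le\ \mu h^2. \tag{5.11}$$
A Riemann sum gives
$$\frac\mu L\sum_rc_r^2s_r(1-s_r)\ \to\ a_\infty R_\infty^2\int_0^\infty e^{-2t}\big(e^{-a_\infty t}-e^{-2a_\infty t}\big)dt=\frac{R_\infty^2(1-R_\infty)^2}{2(1+R_\infty)}=:v_1 .$$

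Choose $\alpha_e>0$ so that the nonnegative numbers $d_{e,r}=\alpha_e^2c_r^2\gamma_r(e,e)/L$ sum to $v_1$. By (5.11), $\alpha_e\le1+o(1)$. Define the martingale
$$\eta_{e,r}=\frac{\alpha_e}{\sqrt L}\sum_{m\le r}c_m\big(H_{e,m}(e_m)-\langle H_{e,m}\rangle\big),\qquad\eta_e=\eta_{e,\infty}.$$
Its increments $\nabla\eta_{e,r}$ are bounded by $Cc_rh^2L^{-1/2}$.

**Step 3: a Gaussian expansion.** Let $w$ be smooth, with bounds on $w$ and its derivatives that do not depend on $n$. Put $w_{e,r}=P_{d_{e,r+1}+d_{e,r+2}+\cdots}w$. Omitting the index $e$, Taylor's formula gives
$$w_r(\eta_r)-w_{r-1}(\eta_{r-1})=w_r'(\eta_{r-1})\nabla\eta_r+\tfrac12w_r''(\eta_{r-1})\big((\nabla\eta_r)^2-d_r\big)+O\big(|\nabla\eta_r|^3+d_r^2\big).$$
The last terms sum to $O(\varepsilon)$. By (5.8), replacing each $d_r$ in the middle terms by the conditional variance $\alpha_e^2c_r^2\Gamma_r(e,e)/L$ costs $O_\prec(\varepsilon)$ in total. After this replacement, the middle terms are martingale differences bounded by $Cc_r^2h^4/L$. Their sum is also $O_\prec(\varepsilon)$. Thus
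$$w(\eta_e)=P_{v_1}w(0)+\sum_rw'_{e,r}(\eta_{e,r-1})\nabla\eta_{e,r}+O_\prec(\varepsilon). \tag{5.12}$$
The partial sums of the same expansion for $w'$ show that, uniformly in $r$,
$$\mathbb Ew'_{e,r}(\eta_{e,r-1})=P_{v_1}w'(0)+o(1). \tag{5.13}$$

We draw two consequences. First, average (5.12) over the good stripes containing $i$. The averaged martingale has jumps $O(h^2L^{-1/2})$. By (5.4), (5.8) and (5.10), its predictable quadratic variation is at most
$$\frac CL\sum_rc_r^2\,\langle|\Gamma_r(e,f)|;\ e,f\text{ good}\rangle_{e,f\ni i}\prec h^{-1}.$$
Therefore
$$\langle w(\eta_e)-P_{v_1}w(0);\ e\text{ good}\rangle_{e\ni i}\prec h^{-1/2}. \tag{5.14}$$

Second, if $w$ is nondecreasing, then
$$L^{-1/2}\,\mathbb E\big[w(\eta_e)(M[e]-Lz)\big]\ge v_1P_{v_1}w'(0)-o(1). \tag{5.15}$$
To see this, multiply (5.12) by (5.5). By (5.6), the remainder contributes $O(\varepsilon h^{1/2}L^{1/4})=o(1)$. The martingale contributes
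$$\frac{\alpha_e}L\sum_rc_r^2\,\mathbb E\big[w'_{e,r}(\eta_{e,r-1})\,\Gamma'_r\big],$$
where $\Gamma'_r$ is the covariance of $H_{e,r}(e')$ and $S_r[e\cap e']$ over a uniform $e'$. Write
$$S_r=(S^e_r-\mathbb ES^e_r)+\mathbb ES^e_r-(S^e_r-S_r).$$
Use (5.8) for the first two parts and for the product of the means. By (5.7), the third part contributes at most $h^2p\cdot r\mu h^{-3}$ in $L^1$. Hence $\mathbb E|\Gamma_r'-\gamma_r(e,e)|\le C(1+rp)/h$, and the martingale contribution equals
$$\alpha_e^{-1}\sum_rd_{e,r}\,\mathbb Ew'_{e,r}(\eta_{e,r-1})+O(1/h).$$
The sum is nonnegative and $\alpha_e^{-1}\ge1-o(1)$. So (5.13) proves (5.15).

**Step 4: the noise coming from the clocks.** Put $\eta_e'=(\tilde Z-M)[e]/\sqrt L$, so that
$$\zeta_e=\eta'_e+(M[e]-Lz)/\sqrt L .$$
Given $\mathcal M$, the variable $\eta'_e$ is a sum of independent centered terms bounded by $L^{-1/2}$. Its conditional variance is $\Sigma_e=L^{-1}\sum_{i\in e}M_i(1-M_i)$. Let $v_2=\mathbb E\Sigma_e$. Since $J_i$ is geometric,
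$$v_2\to\frac{a_\infty}{1+a_\infty}-\frac{a_\infty}{2+a_\infty}=\frac{R_\infty(1-R_\infty)}{1+R_\infty},\qquad\text{and so}\qquad v_1+v_2\to v_* .$$
By (5.6), for good $e$ the event $\Omega_e=\{|\Sigma_e-v_2|\le1/h\}$ has probability $1-o(1)$.

Set $w=P_{v_2}\varphi$ and $\varphi_n=P_{v_1}w(0)$, and define
$$\Phi_e=\begin{cases}\varphi(\eta_e+\eta'_e)&\text{if $e$ is good and $\Omega_e$ occurs},\\ w(\eta_e)&\text{if $e$ is good and $\Omega_e$ fails},\\ \varphi_n&\text{if $e$ is not good}.\end{cases}$$
Lindeberg's replacement of each summand by a Gaussian gives
$$\mathbb E[\varphi(y+\eta_e')\mid\mathcal M]=P_{\Sigma_e}\varphi(y)+O(L^{-1/2})$$
uniformly in $y$, and likewise for $\varphi'$. A Taylor expansion in each summand gives
$$\mathbb E[\eta'_e\varphi(y+\eta'_e)\mid\mathcal M]=\Sigma_e\,\mathbb E[\varphi'(y+\eta'_e)\mid\mathcal M]+O(L^{-1/2}).$$
Hence, for good $e$,
$$\mathbb E[\Phi_e\mid\mathcal M]=w(\eta_e)+O(1/h),\qquad\mathbb E[\Phi_e\eta'_e\mid\mathcal M]=v_2w'(\eta_e)1_{\Omega_e}+O(1/h). \tag{5.16}$$

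Given $\mathcal M$, changing $\tau_j$ changes $\langle\Phi_e\rangle_{e\ni i}$ by at most $C\kappa^\circ_{ij}/\sqrt L$. By (5.3), this average differs from its conditional mean by $O_\prec(h^{1/2}L^{-1/4})$. Together with (5.14) and (5.16), this proves (i).

If $e$ is not good, then $\mathbb E\Phi_e\zeta_e=0$. If $e$ is good, then (5.15), (5.16) and (5.12) for $w'$ give
$$\mathbb E\Phi_e\zeta_e\ge(v_1+v_2)P_{v_1}w'(0)-o(1)-Ch^{-1}\mathbb E|\zeta_e| .$$
Here we used $\mathbb E|M[e]-Lz|\le\sqrt L\,\mathbb E|\zeta_e|$. Averaging over $e$ and using (5.1) proves (ii). ∎

*Proof of Theorem 2.4.* Define the stationary processes
$$x=\sqrt L\,\big(\mathbb E[U_1\mid\mathcal A]-(1-R)\big),\qquad y=\sqrt L\,\mathbb E[V_2\mid\mathcal A],$$
$$G=L^{-1/2}\,\mathbb E\big[\langle(B[e]-(L-k))_+\rangle_e\mid\mathcal A\big].$$
We take càdlàg versions from a regular conditional law. Because the policy is non-anticipative, their values at time $t$ depend only on request times up to $t$. All three are bounded in $L^1$. We claim that
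$$\mathbb E\big(\psi_{v_*}(x)-G\big)_+\to0. \tag{5.17}$$

Fix a test function, and put $F_i=\langle\Phi_e\rangle_{e\ni i}$. Since $0\le\Phi_e\le1$, at time $0$ we have
$$\begin{aligned}\frac{\langle(B[e]-(L-k))_+\rangle_e}{\sqrt L}&\ge\frac{\langle\Phi_e\,(B[e]-(L-k))\rangle_e}{\sqrt L}\\&=\varphi_n\sqrt L\,(U_1-1+R)+\langle(\Phi_e-\varphi_n)\zeta_e\rangle_e+\frac{\sqrt L}n\sum_i(F_i-\varphi_n)(\Delta_i+z-1+R).\end{aligned}$$
By Hölder's inequality, (5.1) and Proposition 5.1(i), the last term has $L^1$ norm at most
$$C_K\sqrt L\;h^{-1/2}\,(L^{-1/2})^{1-1/K}.$$
This tends to zero for $K=200$, whatever the dependence between $\Delta$ and the weights. The middle term is independent of $\mathcal A$ and has mean $\langle\mathbb E\Phi_e\zeta_e\rangle_e$.

Condition on $\mathcal A$, and use Proposition 5.1(ii) and Gaussian integration by parts. Up to an error vanishing in $L^1$,
$$G\ge\mathbb E_{\mathcal N}\big[\varphi(\sqrt{v_*}\mathcal N)\,(x+\sqrt{v_*}\mathcal N)\big].$$
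Also $G\ge x_+$ by Jensen's inequality. Take test functions close to indicators of half-lines. The maximum of $x_+$ and finitely many of the resulting affine functions then approximates $\psi_{v_*}$ uniformly on $\mathbb R$, to any given accuracy. This proves (5.17).

It remains to verify the hypotheses of Lemma 4.1 with $v=v_*$. Let $\Pi(t)$ count the requests in $(0,t]$. Conditionally on $\mathcal A$, the clocks remain Poisson, and each new stripe is uniform and independent of the past. Counting all jobs gives the first equation of the lemma, with
$$\xi_n(t)=\frac{k\sqrt L}n\big(\Pi(t)-\nu t\big)+(b-\sqrt L\,\delta)t .$$
The variance of $\xi_n(t)$ is $\mu R\lambda t$, and $\nu\to\infty$. Hence $\xi_n\Rightarrow\sigma\beta$.

Put $\tilde G=\min(G,\psi_{v_*}(x))$. A request at time $s$ increases $y$ by at least $pG(s-)$. Services decrease $y$ at rate $\sqrt L\,\mathbb E[U_2\mid\mathcal A]\le y$. So the second equation holds with a nondecreasing $K_n$ and
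$$\epsilon_n(t)=p\int_0^t\tilde G(s-)\,\big(d\Pi(s)-\nu\,ds\big)+\int_0^t\big(a\tilde G-a_\infty\psi_{v_*}(x)\big)ds .$$
The first term is a martingale. Since $0\le\tilde G\le\sqrt L$, its variance is at most $Cp\sqrt L\,t\to0$. The integrand of the second term tends to zero in $L^1$ by (5.17). Lemma 4.1 now gives $\liminf\sqrt L\,W=\liminf\mathbb Ey\ge\omega(v_*)$.

For the last assertion, let $\Theta_n$ be the random law of $(B[e]-LU_1)/\sqrt L$ over a uniform $e$, given $B$. Under (3.3), its second moment is bounded by a constant. So if $\Theta_n$ converges weakly in probability to the centered normal law of variance $v$, then
$$\mathbb E\Big|L^{-1/2}\langle(B[e]-(L-k))_+\rangle_e-\psi_v\big(\sqrt L(U_1-1+R)\big)\Big|\to0. \tag{5.18}$$

For the complete placement, $B[e]$ is hypergeometric given $B$. Moreover $p\to0$, and $U_1\to1-R_\infty$ in probability by Lemma 3.1. The central limit theorem for the hypergeometric law gives this convergence with $v=v_c$. By (5.18) and Jensen's inequality, (5.17) holds with $v_c$. The rest of the proof is unchanged. ∎

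## 6 Proof of Theorem 2.5

We first record the properties of the geometric placement.

**Lemma 6.1.** *The geometric placement satisfies (3.3) with $C_0$ independent of $n$. It has $\kappa_{ij}\le C/L$ for $i\ne j$. Uniformly in $e$,*
$$\big\langle1\{|e\cap f|>h^2\}\big\rangle_f\le CL^{-2},\qquad\big\langle(|e\cap f|-\mu)^2;\ |e\cap f|\le h^2\big\rangle_f\to0. \tag{6.1}$$

*Proof.* Assume $q>D$. Two distinct lines meet in exactly $D$ servers if their slopes $s$ differ, and are disjoint otherwise. Two distinct core servers lie on at most two common lines, because the slope of such a line solves a nontrivial equation of degree at most two.

The matrix of intersection sizes of the lines is $Dq\,\mathbf I+D\mathbf J-D\mathbf J'$. Here $\mathbf J$ is the all-ones matrix, and $\mathbf J'$ is the positive semidefinite indicator matrix of equal slopes. On vectors of mean zero, the intersection matrix is at most $Dq\,\mathbf I$. Hence the variance of $y[\ell]$ over a uniform line is at most $(D/q)\sum_iy_i^2\le Cp\sum_iy_i^2$.

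Given the line and $N_0$, sampling without replacement adds a variance whose mean is at most $p\sum_iy_i^2$. Replacing $N_0$ by its mean changes the conditional mean of $y[e]$ by at most $2$. This proves (3.3).

For $i\ne j$, we have $\kappa_{ij}\le2/(pq^2)$ if both servers are in the core. We have $\kappa_{ij}\le1/q$ if exactly one is, and $\kappa_{ij}\le2p$ if neither is.

Finally, $f$ comes from the same line as $e$ with probability $q^{-2}$. Otherwise $|e\cap f|$ is at most $D$ plus the overlap outside the core. Given $N_0$, that overlap is hypergeometric with bounded mean, so it has uniformly exponential tails. Each stripe differs from its line in $o(L)$ servers, so $|e\cap f|=D$ with probability $1-o(1)$. Since $\mu\to D$, (6.1) follows. ∎

In both cases of the theorem, Lemma 3.3 now gives
$$\sqrt L\,W\le C,\qquad\sqrt L\,\mathbb EV_3\to0,\qquad L\,\mathbb E(U_1-1+R)^2\le C. \tag{6.2}$$
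In particular, the results of Section 5 apply.

**Lemma 6.2.** *In case (ii), $\Theta_n$ converges weakly in probability to the centered normal law of variance $v_*$.*

*Proof.* By Lemma 6.1, $\chi_e$ is bounded and no server is crowded for large $n$. So every stripe is good. By (5.9) and $\kappa_{jl}\le C/L$, the terms of $\gamma_r(e,e)$ with $j\ne l$ sum to $O(rp\,h^2/L)$. Thus
$$\gamma_r(e,e)=\mu s_r(1-s_r)+O((1+rp)/h),$$
and $\alpha_e\to1$ uniformly in $e$.

By (5.5),
$$\zeta_e-\eta'_e-\alpha_e^{-1}\eta_e=L^{-1/2}\sum_rc_r\big(\Xi_r(e_r)-\langle\Xi_r\rangle\big),\qquad\Xi_r(e')=S_r[e\cap e']-H_{e,r}(e')-\mu s_r .$$
Write $\Xi_r=\Xi_r'+\Xi_r''$, where
$$\Xi'_r(e')=s_r\,(|e\cap e'|-\mu)\,1\{|e\cap e'|\le h^2\}.$$
By (6.1), the contribution of $\Xi'$ has variance $o(1)$.

If $|e\cap e'|\le h^2$, then $-\Xi''_r(e')$ is $(S^e_r-S_r)[e\cap e']$ minus its mean. Otherwise $|\Xi_r''(e')|\le L+\mu$. By (6.1), $\mathbb E(S^e_r-S_r)[e]\le Cr/L$. Hence $\mathbb E\langle|\Xi''_r|\rangle\le C(1+rp)/L$, and the contribution of $\Xi''$ is $O(L^{-1/2})$ in $L^1$.

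Since $\mathbb E\eta_e^2\le v_1$, we conclude that $\mathbb E|\zeta_e-\eta_e-\eta_e'|\to0$ uniformly in $e$. For each test function it follows that $\langle\varphi(\zeta_e)\rangle_e-\langle\Phi_e\rangle_e\to0$ in $L^1$. Averaging Proposition 5.1(i) over $i$ gives $\langle\Phi_e\rangle_e\to\mathbb E\varphi(\sqrt{v_*}\mathcal N)$ in probability. So the empirical law of $(\zeta_e)$ converges in probability to the required normal law.

The variance of this empirical law is bounded by (3.3). Hence its mean $\langle\zeta_e\rangle_e$ tends to zero in probability. Finally,
$$\frac{B[e]-LU_1}{\sqrt L}=\zeta_e-\langle\zeta_f\rangle_f+\frac{\Delta[e]-L\bar\Delta}{\sqrt L}.$$
By (3.3) and (5.1), the last term has mean square $O(L^{-1/2})$ after averaging over $e$. ∎

*Proof of Theorem 2.5.* In both cases $\Theta_n$ converges to the centered normal law of variance $v$, so (5.18) holds. Put $x_n=\sqrt L(U_1-1+R)$ and $y_n=\sqrt L\,V_2$, now without conditioning.

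The drift of $x_n+y_n$ is $-x_n-\sqrt L\,\delta$. The drift of $y_n$ is
$$aL^{-1/2}\langle(B[e]-(L-k))_+\rangle_e-y_n+\sqrt L\,V_3 .$$
By (5.18) and (6.2), this differs from $g(x_n)-y_n$ by a term vanishing in $L^1$.

The martingales arising from services have variance at most $pt$. The martingale arising from requests in $x_n+y_n$ converges to $\sigma\beta$, as in Section 5. The one in $y_n$ has variance
$$\frac{\nu Lt}{n^2}\,\mathbb E\big\langle(B[e]-(L-k))_+^2\big\rangle_e\le\frac{CL^{3/2}t}n\to0 .$$
Lemma 4.1 with $K_n\equiv0$ gives $(x_n,y_n)\Rightarrow(X,Y)$.

By (6.2), $x_n$ is bounded in $L^2$. Equality holds in the last inequality of (3.1) under Batch Sampling. Therefore
$$\sqrt L\,W=\sqrt L\,u_2+o(1)=\mathbb Eg(x_n)+o(1)\to\mathbb Eg(X)=\omega(v).$$

A request has a waiting job exactly when $B[e]>L-k$. Since arrivals are Poisson, this has probability $\mathbb E\,\Theta_n((-x_n,\infty))$. The normal distribution function is continuous, so this probability converges to $\mathbb P(X+\sqrt v\,\mathcal N>0)$. ∎
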